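# An exact variational principle for reversible Markov and Koopman models learned from non-equilibrium data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The slow modes of a reversible Markov process can be learned by optimizing a variational score, provided that the data are in equilibrium. We remove this requirement for ergodic processes with a Hilbert–Schmidt Koopman operator, observed from any positive starting density that covers the slow modes (a boundedness condition). We give a single loss whose minimizer is the exact equilibrium distribution together with the exact leading eigenpairs, at every lag time and every rank followed by a spectral gap. When the spectrum is nonnegative, the loss has no spurious local minima in function space. For finite, bounded model classes it then also gives a finite-sample variational bound on the eigenvalues that involves neither the dimension nor the mixing time. In contrast, for smooth diffusions on a torus, reversible deep Markov models of fixed size that maximize the VAMP-E score converge to the *sampling* distribution as the lag time decreases, whatever the potential. Finally, we show that dimension-free eigenvalue estimation from transition pairs can fail if either detailed balance or a model of the equilibrium weights is missing.

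**Keywords:** Markov state model, Koopman model, variational principle, detailed balance, non-equilibrium data

## 1. Introduction

Markov state models (MSMs) and Koopman models describe the long-time behavior of a high-dimensional process by a few slow modes (Schütte et al., 1999; Prinz et al., 2011). Their main attraction in molecular dynamics is that they can be built from many short simulations, none of which has reached equilibrium.

Neural networks entered this field through two variational principles. The variational approach of conformation dynamics (VAC) identifies the leading eigenfunctions as the maximizers of a score, and guarantees that imperfect features underestimate the eigenvalues (Noé and Nüske, 2013). It requires equilibrium data. The variational approach for Markov processes (VAMP), on which VAMPnets are based, accepts any data (Wu and Noé, 2020; Mardt et al., 2018). Its optimum consists of singular functions, which depend on where the simulations were started. Thus neither principle selects the physical slow modes from short non-equilibrium simulations.

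Several methods work around this gap. Symmetrizing the data gives a reversible but biased model (Chen et al., 2019). Equilibrium weights can be estimated in a separate step, by Koopman reweighting (Wu et al., 2017), a variational power method (Wen et al., 2020), or RiteWeight (see Aristoff et al., 2026). Neural subspace iteration accepts arbitrary starting points but is a fixed-point scheme (Strahan et al., 2023). Generator learning removes a bias that is known in advance (Devergne et al., 2024). Variational losses for committors likewise need data drawn from, or reweighted to, equilibrium (Weare and Dinner, 2026). The closest statistical guarantees concern stationary data (Kostic et al., 2023) or finite state spaces (Hsu et al., 2015; Cheng and Weare, 2024).

Our starting point is the work of Mardt, Pasquali, Noé and Wu (2020). They built detailed balance and a trainable reweighting into a deep Markov model, in order to learn equilibrium and kinetics end to end from biased data. They proved that the model becomes exact as its rank grows, and that at finite rank it identifies the eigenfunctions from equilibrium data. The case of finite rank *and* biased data, for which the model was designed, remained open.

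We settle this case. Our **contributions** are:

1. We give one loss, optimized jointly over features and weights, whose minimizer is the exact equilibrium distribution and the exact spectral truncation. This needs a coverage condition and a gap after the retained eigenvalues. For bounded models with physical constraints, the resulting ranking does not depend on the starting distribution (Theorem 1).
2. For nonnegative spectrum, we show that every local minimum in function space is global (Theorem 2).
3. For nonnegative spectrum and finite, bounded model classes, we restore the one-sided VAC bound. It holds up to a sampling error and a term of second order in the error of the best available weights (Theorem 3).
4. We show that the VAMP-E score lacks this exactness. For smooth diffusions on a torus and a fixed number of states, its maximizers remove none of the sampling bias in the limit of short lag time (Theorem 4).
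5. We prove lower bounds for estimation from independent pairs. The weight term in Theorem 3 has the right order, and without detailed balance no dimension-free guarantee exists (Theorem 5).

Two ingredients are classical. One is the symmetric kernel $\sqrt{p(x,y)p(y,x)}$ of a reversible chain (see, e.g., Wolfer and Watanabe, 2021). The other is the exponential loss for estimating a likelihood ratio, used in boosting (Friedman et al., 2000) and in minimum probability flow (Sohl-Dickstein et al., 2011). The new step combines them into a joint minimization whose excess loss splits exactly into a kinetic error and a weight error.

## 2. Theory

### 2.1 Reversible processes and non-equilibrium data

Let $p(x,y)$ be the transition density at lag time $\tau$ with respect to a $\sigma$-finite measure $dx$, and let $Tf(x)=\int p(x,y)f(y)\,dy$ be the Koopman operator. Unless stated otherwise we assume:

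- **Detailed balance:** $\mu(x)p(x,y)=\mu(y)p(y,x)$ for a probability density $\mu>0$.
- **Ergodicity:** if $b(x)=b(y)$ for almost all pairs with $p(x,y)>0$, then $b$ is constant.
- **Hilbert–Schmidt property:** $T$ is a Hilbert–Schmidt operator on $L^2(\mu)$.

Equalities and suprema are understood up to null sets. Let $\varphi_i$ be orthonormal eigenfunctions of $T$, with eigenvalues ordered so that $1=\lambda_1\ge|\lambda_2|\ge\cdots$. All $\lambda_i$ are nonnegative if the process is reversible in continuous time. We want to learn $\mu$ and the spectral truncation

$$p_m(x,y)=\sum_{i=1}^m\lambda_i\varphi_i(x)\varphi_i(y)\mu(y).$$

The data are pairs $(x,y)$ with density $J(x,y)=\rho(x)p(x,y)$, where the starting density $\rho>0$ is unknown. If pairs are collected along trajectories, $\rho$ is the pooled density of their first points. We write $\mathbb E$ for expectation under $J$, and $w_*=\mu/\rho$ for the true equilibrium weights.

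### 2.2 Geometric symmetrization

The kernel

$$g(x,y)=\sqrt{p(x,y)p(y,x)}=\sqrt{\mu(x)}\,p(x,y)/\sqrt{\mu(y)}$$

defines a self-adjoint operator $G$ on $L^2(dx)$ with eigenpairs $(\lambda_i,\sqrt\mu\,\varphi_i)$. Let $g_m$ be its truncation to the first $m$ eigenpairs. For kernels, $\|\cdot\|$ denotes the norm of $L^2(dx\,dy)$.

The geometric mean of the data density and its time reversal is

$$Q(x,y)=\sqrt{J(x,y)J(y,x)}=\sqrt{\rho(x)}\,g(x,y)\sqrt{\rho(y)},\qquad H=\iint Q\le1 .$$

As a quadratic form on $L^2(\rho)$, $Q$ has the exact spectrum for every $\rho$. We cannot sample from $Q$, but we can reach it by reweighting pairs.

Call $r(x,y)>0$ a *ratio* if $r(x,y)r(y,x)=1$. Every positive function $v$ defines a ratio $r_v(x,y)=\sqrt{v(x)/v(y)}$. For $r_*=r_{w_*}$, detailed balance gives

$$J\,r_*=Q,\qquad J(x,y)\,r_*(x,y)^2=J(y,x).\tag{1}$$

For any ratio $r$, the function $\beta=\log(r/r_*)$ is antisymmetric and $Jr=Qe^\beta$. Averaging over the exchange of $x$ and $y$ shows that, for every symmetric $s\ge0$,

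$$\mathbb E[s\,r]=\iint s\,Q\cosh\beta .\tag{2}$$

We measure the error of a ratio by

$$D(r)=\mathbb E[r]-H=\iint Q\,(\cosh\beta-1)\ge0 .$$

This quantity is of second order in $\beta$. By ergodicity, $D(r_v)=0$ exactly when $v$ is proportional to $w_*$. If $D(r)<\infty$, then (2) extends to bounded symmetric $s$ of either sign, and

$$\Big|\mathbb E[s\,r]-\iint s\,Q\Big|\le\|s\|_\infty D(r).\tag{3}$$

## 3. Deep Markov model and training objective

### 3.1 Transition model

Following Mardt et al. (2020), we consider models

$$\hat p(x,y)=\chi(x)^\top S\,\chi(y)\,\hat\mu(y),\qquad \hat\mu=w\rho,\tag{4}$$

with features $\chi(x)\in\mathbb R^m$, a symmetric matrix $S$, and weights $w>0$ normalized by $\int w\rho=1$. Here $w$ may be a separate network output, and it reweights the starting density. Put

$$\psi=\sqrt w\,\chi,\qquad k(x,y)=\psi(x)^\top S\,\psi(y),\qquad \hat g(x,y)=\sqrt{\rho(x)}\,k(x,y)\sqrt{\rho(y)} .$$

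Then $\hat g=\sqrt{\hat\mu(x)}\,\hat p/\sqrt{\hat\mu(y)}$ is the symmetric kernel of the model. It is determined by $\hat p$ and $\hat\mu$, without reference to $\rho$.

### 3.2 Loss function

Fix a constant $B$. A model is *admissible* if $\psi$ is bounded and $\|k\|_\infty<B$. For an admissible model and a ratio $r$, define

$$L(k,r)=\mathbb E\big[k(x,x')^2\big]+2\,\mathbb E\big[(B-k(x,y))\,r(x,y)\big],\tag{5}$$

where $x'$ is an independent copy of $x$. Taking $r=r_w$ gives, whenever the loss is finite,

$$L(\chi,S,w)=\operatorname{tr}(SC_0SC_0)-2\operatorname{tr}(SC_1)+2B\,\mathbb E\sqrt{\frac{w(x)}{w(y)}},\tag{6}$$

$$C_0=\mathbb E[w(x)\chi(x)\chi(x)^\top],\qquad C_1=\mathbb E[w(x)\chi(x)\chi(y)^\top].$$

So (6) is a reweighted VAMP-E loss plus one scalar average, and every term can be estimated from observed pairs.

The last term is essential. Suppose it is omitted, and let $k=\sqrt{w_*(x)w_*(y)}$ be the exact kernel of rank one. By (2), every wrong choice of weights then gives a *smaller* loss than the correct one.

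### 3.3 Physical constraints

Detailed balance is built into (4). One may also impose $\chi\ge0$, $S\ge0$ and $\int\hat p\,dy=1$, which gives a reversible deep MSM. These constraints couple $w$ to $k$. In that case we use (5) with $r=r_v$ for an additional positive output $v$, which appears only in the loss.

### 3.4 Training algorithm

Let $\hat{\mathbb E}$ be the average over observed pairs, and fix a small $\varepsilon>0$.

1. Clip $r_v$ to the interval $[\varepsilon,1/\varepsilon]$. The result $\bar r_v$ is again a ratio.
2. With $\hat C_0=\hat{\mathbb E}[\psi(x)\psi(x)^\top]$, minimize
$$\hat L=\operatorname{tr}(S\hat C_0S\hat C_0)+2\,\hat{\mathbb E}[(B-k)\bar r_v]$$
over $(\psi,S)$ and $v$.
3. At the minimizer, let $\hat C_1$ be the symmetric part of $\hat{\mathbb E}[\bar r_v\,\psi(x)\psi(y)^\top]$. Solve $\hat C_1e=\hat\lambda\hat C_0e$ for the eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$.

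## 4. The loss defines an exact variational principle

The coverage of the slow modes by the data is measured by

$$B_m=\sup_x\frac{\mu(x)}{\rho(x)}\sum_{i=1}^m|\lambda_i|\varphi_i(x)^2 .$$

No upper bound on $\rho/\mu$ is needed, so barriers may be oversampled by any factor. For a smooth reversible diffusion on a torus, Mercer's theorem gives $B_m\le\sup_x p(x,x)/\rho(x)$ for all $m$. Define

$$L_m=2BH-\sum_{i=1}^m\lambda_i^2 .$$

The proofs of the following results are in Appendices A.1–A.3.

**Theorem 1 (variational principle).** *Assume the setting of Section 2.1 and $\lambda_m\ne0$.*

*(a) For every admissible model and every ratio $r$,*

$$L(k,r)=2BH-\|g\|^2+\|\hat g-g\|^2+2\iint(B-k)\,Q\,(\cosh\beta-1).\tag{7}$$

*Hence $v\mapsto L(k,r_v)$ is minimized exactly by $v\propto w_*$, however poor the model is. After this minimization, any family of admissible models, constrained or not, is ranked by $\|\hat g-g\|$, which does not involve $\rho$.*

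*(b) For every admissible model of rank at most $m$ and every ratio $r$,*

$$L(k,r)-L_m\ \ge\ \Big(1-\frac{|\lambda_{m+1}|}{|\lambda_m|}\Big)\|\hat g-g_m\|^2+2\,(B-\|k\|_\infty)\,D(r).\tag{8}$$

*(c) If $B>B_m$, the minimum of (6) over admissible models is $L_m$, and every minimizer has $\hat\mu=\mu$. If also $|\lambda_m|>|\lambda_{m+1}|$, every minimizer has $\hat p=p_m$.*

Thus the score $2BH-L$ never exceeds $\sum_{i\le m}\lambda_i^2$. The constant $H$ is the same for all models, so it is not needed for training or cross-validation. If $\rho=\mu$ and $w=1$, then $H=1$ and the score is VAMP-E. This special case recovers Proposition 2 of Mardt et al. (2020).

Those authors single out the joint optimization of features, matrix and weights as a remaining difficulty. For the present loss the coupling creates no local minima. When the spectrum is nonnegative, the optimal $S$ can be absorbed into $\psi$, so we take $S=I$.

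**Theorem 2 (no spurious local minima).** *Suppose that all $\lambda_i\ge0$. Let $k(x,y)=\psi(x)^\top\psi(y)$ with $\psi(x)\in\mathbb R^m$ and $\sup|\psi|^2<B$. Suppose that $L(k,r_w)$ is finite and locally minimal under uniformly small perturbations of $(\psi,\log w)$. Then $w\propto w_*$ and $L(k,r_w)=L_m$.*

In particular, $B_m$ need not be known. A local minimum at which the bound on $|\psi|$ is slack is already globally optimal.

For finite data we use finite model classes. Networks whose parameters are stored in $W$ bits form a class of size at most $2^W$.

**Theorem 3 (finite data).** *Let the data be $N$ independent, identically distributed trajectories of equal length, possibly single pairs. Suppose that all $\lambda_i\ge0$, $\lambda_m>0$ and $B\ge1$. Let $\mathcal V$ be a finite set of positive functions. Let $\mathcal M$ be a finite set of pairs $(\psi,S)$, each with $m$ linearly independent features, satisfying*

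$$\|k\|_\infty\le B/2,\qquad \sup_x\psi(x)^\top\big(\mathbb E[\psi(x)\psi(x)^\top]\big)^{-1}\psi(x)\le B .$$

*Define the approximation errors $\Delta=\min_{\mathcal M\times\mathcal V}L(k,r_v)-L_m$ and $\Delta_w=\min_{\mathcal V}D(r_v)$. For $0<\delta<1$, run the algorithm of Section 3.4 on $\mathcal M\times\mathcal V$ with*

$$\varepsilon=\sqrt{N^{-1}\log\big(8\cdot9^m|\mathcal M||\mathcal V|/\delta\big)},$$

*and assume $\varepsilon\le1/(3B)$. With probability at least $1-\delta$, the selected kernel $\hat k$ and clipped ratio $\hat r$ satisfy*

$$L(\hat k,\hat r)-L_m\le2\Delta+CB^2\varepsilon,\tag{9}$$

*and for all $i\le m$,*

$$-\frac{C(\Delta+B^2\varepsilon)}{\lambda_i}\ \le\ \hat\lambda_i-\lambda_i\ \le\ CB\,(\Delta_w+\varepsilon).\tag{10}$$

*Here $C$ is an absolute constant.*

The upper bound in (10) is the VAC guarantee for non-equilibrium data: it holds however poor the features are. The dimension and the mixing time do not appear, and no spectral gap is required. If there is a gap after $\lambda_m$, then (8) and (9) also bound the error of the whole kernel.

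## 5. Limits of other approaches

### VAMP-E returns the sampling distribution at short lag times

Consider the diffusion $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dW_t$ on a flat torus, with smooth $U$ and a smooth positive starting density $\rho$. Let $\rho_\tau$ be the density of $X_\tau$. The model of Mardt et al. (2020) is

$$\hat p(x,y)=\chi(x)^\top S\chi(y)\,\hat\mu(y),\qquad\hat\mu=w\rho_\tau,\qquad\sum_{i=1}^m\chi_i=1,\qquad\int\hat\mu=1,\tag{11}$$

where we take $\chi$ and $w$ bounded. With $\gamma=w\chi$, its VAMP-E score is

$$R=2\operatorname{tr}\big(S^\top\mathbb E[\chi(x)\gamma(y)^\top]\big)-\operatorname{tr}\big(S^\top\mathbb E[\chi(x)\chi(x)^\top]\,S\,\mathbb E[\gamma(y)\gamma(y)^\top]\big).$$

Their *reversible VAMPnet* has $S=S^\top$, $w=u^\top\chi$ and $\int\hat p\,dy=1$. Their *reversible deep MSM* has in addition $\chi,S,u\ge0$. The next result, proved in Appendix A.4, shows that the score penalizes every reweighting, including the correct one.

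**Theorem 4.** *Fix $U$, $\rho$ and $m\ge2$. There is $c>0$ such that, for $0<\tau\le1$, every model (11) satisfies*

$$R\ \le\ m-c\sqrt\tau\,\min\Big\{1,\int\frac{(\hat\mu-\rho_\tau)^2}{\rho_\tau}\Big\}.\tag{12}$$

*On the other hand, there are reversible deep MSMs with $R\ge m-O(\tau^{2/3})$. Consequently, if reversible VAMPnets or reversible deep MSMs come within $o(\sqrt\tau)$ of the best score in their class, then*

$$\hat\mu\to\rho\quad\text{in }L^1\text{ as }\tau\to0 .$$

The limit does not depend on the potential, although the score is evaluated with infinite data. A more flexible network for $w$ does not help, because (12) allows any bounded $w$. For the same process, minimizing (6) with $B>B_m$ gives $\hat\mu=\mu$ at every $\tau>0$.

Theorem 4 is consistent with the results of Mardt et al. (2020). Their approximation theorem lets $m\to\infty$ at fixed $\tau$, and their experiments use fixed lag times.

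### Both the weight model and detailed balance are needed

In equilibrium, a short list of functions containing the slow eigenfunction suffices to estimate its eigenvalue, whatever the size of the state space. One simply takes the largest autocorrelation. The next theorem, proved in Appendix A.5, shows that no estimator has this property once equilibrium sampling or detailed balance is dropped.

**Theorem 5.** *Let $n$ be even, $N\le\sqrt n/5$ and $0<\eta\le1/2$. There are two families of chains and starting densities on $4n$ states. In both, $\mu$ is uniform and the eigenfunction of $\lambda_2$ is one of two known functions. Every estimator of $\lambda_2$ from $N$ independent pairs fails on them as follows.*

*(a) The first family is reversible with nonnegative spectrum, and has $|\rho/\mu-1|\le\eta$ and $D(1)\le\eta^2/2$. For some member, the error is at least $\eta^2/128$ with probability at least $1/3$.*

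*(b) The second family has $\rho=\mu$ but contains non-reversible chains. For some member, the error is at least $1/32$ with probability at least $1/3$.*

With $\mathcal V=\{1\}$, part (a) shows that an error of order $\Delta_w$ cannot be avoided by any bound that is independent of the size of the state space.

The proof hides a random subset of states, as do lower bounds in offline reinforcement learning (Foster et al., 2022). Bressan et al. (2018) found a related separation between reversible and non-reversible chains for estimating stationary probabilities.

## 6. Conclusion

Under a coverage condition, the variational approach to reversible kinetics does not need equilibrium data. Adding one term to a reweighted VAMP-E loss makes the equilibrium distribution and the slow eigenpairs the solution of a single minimization problem. Detailed balance is what makes this work: it turns errors in the weights into second-order errors, which the loss itself measures.

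The results have limits. The observed variables must be Markovian, and $B_m$ is large if the data barely cover an important state. Theorem 2 concerns the population loss over functions, not a particular network parametrization. The eigenvalue bounds of Theorem 3 are additive, so they resolve a timescale only when the error is small compared with $1-\lambda_i$. Theorem 4 does not cover maximum likelihood training. We have not tested the loss numerically.

## Appendix

### A.1 Proof of Theorem 1

**(a)** We have $\mathbb E[k(x,x')^2]=\|\hat g\|^2$ and $\iint kQ=\langle\hat g,g\rangle$. Applying (2) to the positive symmetric function $B-k$ gives

$$L=\|\hat g\|^2+2BH-2\langle\hat g,g\rangle+2\iint(B-k)\,Q\,(\cosh\beta-1),$$

which is (7). The last term is at least $2(B-\|k\|_\infty)D(r)$. For $r=r_v$ it vanishes exactly when $v\propto w_*$.

**(b)** Put $h=\hat g-g_m$, $e=g-g_m$ and $q=|\lambda_{m+1}/\lambda_m|$. Since $\|e\|^2=\sum_{i>m}\lambda_i^2$, identity (7) gives

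$$L-L_m\ge\|h\|^2-2\langle h,e\rangle+2(B-\|k\|_\infty)D(r).$$

It remains to show $2\langle h,e\rangle\le q\|h\|^2$. If $q=0$, then $e=0$. Otherwise $e/q$ has operator norm $|\lambda_m|$ and acts on the orthogonal complement of the range of $g_m$. By the Eckart–Young theorem, $g_m$ is a best rank-$m$ approximation of $g_m+e/q$. Hence $\|h-e/q\|^2\ge\|e/q\|^2$, which is the required inequality.

**(c)** Take $\chi=(\varphi_1,\dots,\varphi_m)^\top$, $S=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ and $w=w_*$. Then $|\psi|^2\le B_m/|\lambda_m|$, and $\|k\|_\infty\le B_m<B$ by Cauchy–Schwarz. So this model is admissible, and by (7) its loss is $L_m$.

By (8), $L_m$ is the minimum and every minimizer has $D(r_w)=0$, hence $\hat\mu=\mu$. If $q<1$, then also $\hat g=g_m$, and therefore $\hat p=g_m\sqrt{\mu(y)/\mu(x)}=p_m$. ∎

### A.2 Proof of Theorem 2

**Weights.** Put $b=\log(w/w_*)$, so that $\beta=(b(x)-b(y))/2$. Keep $\psi$ fixed and replace $b$ by $b-t\tanh b$, with $0<t<1$. This changes $\log w$ by at most $t$, or by $2t$ after normalization, which does not affect $r_w$.

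The map $z\mapsto z-t\tanh z$ has derivative in $(0,1)$. So $|\beta|$ strictly decreases wherever it is nonzero. The last term of (7) is finite, and it therefore strictly decreases unless $\beta=0$ almost everywhere for $Q$. Local minimality and ergodicity give $w\propto w_*$.

**Features.** The rest is the argument of Baldi and Hornik (1989). Put $f_i=\sqrt\rho\,\psi_i$. Up to a constant, the loss is now $\|g-\sum_if_i\otimes f_i\|^2$. Bounded perturbations of $\psi_i$ give a dense set of perturbations of $f_i$ in $L^2(dx)$. By continuity, the first variation vanishes and the second variation is nonnegative in every $L^2$ direction.

After a rotation in $\mathbb R^m$, the $f_i$ are orthogonal and $a_i=\|f_i\|^2$ is nonincreasing. The first variation gives $Gf_i=a_if_i$. Hence $a_i\le\lambda_i$ for all $i$.

Suppose that $j$ is the first index with $a_j<\lambda_j$. The sum of the eigenspaces with eigenvalue at least $\lambda_j$ has dimension at least $j$. It contains $f_1,\dots,f_{j-1}$ and is orthogonal to $f_j,\dots,f_m$. So there is a unit eigenfunction $e$, with eigenvalue $\lambda\ge\lambda_j$, that is orthogonal to all $f_i$.

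Replacing $f_j$ by $f_j+te$ changes the squared norm by $2t^2(a_j-\lambda)+t^4$. The second variation is thus negative, a contradiction. Hence $a_i=\lambda_i$ for all $i\le m$, and $L=L_m$. ∎

### A.3 Proof of Theorem 3

Put $t=N\varepsilon^2$. We use Bernstein's inequality in the following form. The mean of $N$ i.i.d. variables with $|Z|\le M$ and $\mathbb EZ^2\le\sigma^2$ is within $\sigma\sqrt{2t/N}+Mt/(3N)$ of its expectation, except with probability $2e^{-t}$. For this, and for the Hoeffding and bounded differences inequalities, see Boucheron et al. (2013).

Each empirical average is a mean of $N$ independent trajectory averages. By Jensen's inequality, bounds on the supremum and second moment for one pair also hold for a trajectory average.

**Step 1: the weight error controls the variance.** Let $r=\bar r_v$ and $D=D(r)$. By (1),

$$\mathbb E[r_*^2]=1,\qquad\mathbb E\frac{(r-r_*)^2}{r}=\iint Q\,(e^\beta-2+e^{-\beta})=2D .$$

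Since $r\le1/\varepsilon$, it follows that $(\mathbb E r^2)^{1/2}\le1+\sqrt{2D/\varepsilon}$. For a fixed bounded function $s$, Bernstein's inequality now gives

$$\big|(\hat{\mathbb E}-\mathbb E)[s\,r]\big|\le2\|s\|_\infty\big(\varepsilon+\sqrt{\varepsilon D}\big),\tag{13}$$

except with probability $2e^{-t}$.

**Step 2: the good event.** A linear change of basis in $\psi$, with the matching change in $S$, affects neither $k$ nor the $\hat\lambda_i$. So we may assume $\mathbb E[\psi(x)\psi(x)^\top]=I$ and $|\psi|^2\le B$ for each model.

Fix a $1/4$-net of the unit sphere in $\mathbb R^m$ with at most $9^m$ points. The operator norm of a symmetric matrix $A$ is at most twice the maximum of $|e^\top Ae|$ over the net. For all members of $\mathcal M\times\mathcal V$ and all net points $e$, we require:

- inequality (13) for $s=2(B-k)$;
- inequality (13) for $s=(e^\top\psi(x))(e^\top\psi(y))$;
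- $|e^\top(\hat C_0-I)e|\le B\varepsilon/\sqrt2$, which is Hoeffding's bound;
- $|\operatorname{tr}(S\hat C_0S\hat C_0)-\|\hat g\|^2|\le B^2\varepsilon$.

In the last item, the trace is the average of $k^2\in[0,B^2/4]$ over all pairs of observed starting points. Its bias is at most $B^2/(4N)$, and changing one trajectory changes it by at most $B^2/(2N)$. So the bounded differences inequality applies.

There are at most $4\cdot9^m|\mathcal M||\mathcal V|$ requirements, and each fails with probability at most $2e^{-t}$. All of them therefore hold with probability at least $1-\delta$. We work on this event.

**Step 3: the loss.** By (8), $L-L_m\ge BD$. Since $B\le2(B-k)\le3B$, the empirical error of the second term of (5) is at most

$$6B\big(\varepsilon+\sqrt{\varepsilon D}\big)\le BD/3+33B\varepsilon .\tag{14}$$

Hence $|\hat L-L|\le(L-L_m)/3+34B^2\varepsilon$ for every model and clipped ratio.

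Since $\bar r_v\le r_v+\varepsilon$, clipping increases $L$ by at most $3B\varepsilon$ and $D$ by at most $\varepsilon$. Comparing the empirical minimizer with a pair that attains $\Delta$ gives

$$\tfrac23\big(L(\hat k,\hat r)-L_m\big)\le\tfrac43(\Delta+3B\varepsilon)+68B^2\varepsilon .$$

This proves (9).

**Step 4: the weights.** Keep $\hat k$ fixed and compare $\hat r$ with the clipped ratio of a function that attains $\Delta_w$. The only term of (7) that depends on $r$ lies between $BD$ and $3BD$. By (14),

$$\tfrac23D(\hat r)\le\tfrac{10}3(\Delta_w+\varepsilon)+66\varepsilon .\tag{15}$$

**Step 5: the eigenvalues.** For the selected features, put $A=\iint\psi(x)\psi(y)^\top Q$. This is the matrix of $G$ in the orthonormal functions $\sqrt\rho\,\psi_i$. By the Courant–Fischer theorem, its eigenvalues $a_1\ge\dots\ge a_m$ satisfy $0\le a_i\le\lambda_i$.

Write $D=D(\hat r)$. By (3) and Step 2,

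$$\|\hat C_1-A\|_{\rm op}\le BD+4B\big(\varepsilon+\sqrt{\varepsilon D}\big),\qquad\|\hat C_0-I\|_{\rm op}\le\sqrt2B\varepsilon<\tfrac12 .$$

For every unit vector $e$, the quotient $e^\top\hat C_1e/e^\top\hat C_0e$ is therefore within $CB(D+\varepsilon)$ of $e^\top Ae$. Applying Courant–Fischer again,

$$|\hat\lambda_i-a_i|\le CB(D+\varepsilon).\tag{16}$$

Together with $a_i\le\lambda_i$ and (15), this gives the upper bound in (10).

The kernel $\hat g$ lies in the span of the products $\sqrt\rho\,\psi_i\otimes\sqrt\rho\,\psi_j$, so $\|\hat g-g\|^2\ge\|g\|^2-\sum_ja_j^2$. By (7),

$$\lambda_i(\lambda_i-a_i)\le\sum_{j\le m}(\lambda_j^2-a_j^2)\le L(\hat k,\hat r)-L_m .$$

The lower bound in (10) now follows from (9), (16) and $BD\le L(\hat k,\hat r)-L_m$. ∎

### A.4 Proof of Theorem 4

Constants $C$ depend only on $U$, $\rho$ and $m$. Since $\rho_\tau/\mu=T(\rho/\mu)$ and $\rho/\mu$ is smooth and positive, the densities $\mu$, $\rho$ and $\rho_\tau$ are comparable uniformly in $\tau$. For the same reason, $\|\rho_\tau-\rho\|_\infty\le C\tau$. In this proof, unmarked norms are those of $L^2(\mu)$.

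The idea is that a high score makes the span of $\chi$ almost invariant under multiplication by $w$. Then $w$ almost takes finitely many values, and a diffusion can cross between these values only at a cost of order $\sqrt\tau$.

**Step 1: consequences of a high score.** Let $V=\operatorname{span}(\chi_1,\dots,\chi_m)$ and $W=wV$. Then $1\in V$ and $w\in W$. View $T$ as a contraction from $L^2(\rho_\tau)$ to $L^2(\rho)$. Let $\Pi_W$ and $\Pi_V$ be the orthogonal projections in these two spaces.

The model operator satisfies $\hat T=\Pi_V\hat T\Pi_W$, so

$$R=2\langle\hat T,T\rangle_{\rm HS}-\|\hat T\|_{\rm HS}^2\le\|\Pi_VT\Pi_W\|_{\rm HS}^2\le m .$$

Put $\theta=m-R$. By decreasing $c$, it suffices to prove (12) when $\theta$ is below a small constant. Then $\dim V=\dim W=m$, and all $m$ squared singular values of $\Pi_VT|_W$ are at least $1-\theta$. For $h\in W$ this gives

$$\int\big(T(h^2)-(Th)^2\big)\rho+\|Th-\Pi_VTh\|_\rho^2=\|h\|_{\rho_\tau}^2-\|\Pi_VTh\|_\rho^2\le\theta\|h\|_{\rho_\tau}^2 .$$

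The first integrand is nonnegative. Changing the measure to $\mu$ therefore yields

$$\|h\|^2-\|Th\|^2\le C\theta\|h\|^2,\qquad\operatorname{dist}(Th,V)^2\le C\theta\|h\|^2 .$$

For $s\ge0$, both $(1-e^{-s})^2$ and $2se^{-2s}$ are at most $1-e^{-2s}$. The spectral theorem for the generator thus gives, for all $h\in W$,

$$\|h-Th\|^2+\tau\|\nabla Th\|^2+\operatorname{dist}(h,V)^2\le C\theta\|h\|^2 .\tag{17}$$

**Step 2: $w$ is close to a set of $m$ values.** Let $\Pi$ be the $L^2(\mu)$ projection onto $V$. The map $f\mapsto\Pi(wf)$ is symmetric on $V$. Let $e_i$ be an orthonormal eigenbasis, with eigenvalues $z_i$. Applying (17) to $h=we_i$ gives

$$\|(w-z_i)e_i\|^2\le C\theta\big(z_i^2+\|(w-z_i)e_i\|^2\big).$$

For small $\theta$ it follows that $\|(w-z_i)e_i\|\le C\sqrt\theta\,|z_i|$.

Write $1=\sum_i\alpha_ie_i$. Then $\sum_i\alpha_i^2z_i^2=\|\Pi w\|^2\le\|w\|^2$. Let $d(t)=\min_i|t-z_i|$. Since $\sum_i|\alpha_ie_i|\ge1$ pointwise, we have $d(w)\le\sum_i|\alpha_ie_i|\,|w-z_i|$. Hence

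$$\|d(w)\|\le C\sqrt\theta\sum_i|\alpha_iz_i|\le C\sqrt\theta\,\|w\| .\tag{18}$$

**Step 3: $w$ is close to a constant.** We use the Modica–Mortola device from the theory of phase transitions (Modica, 1987). The function $\tilde w=Tw$ is smooth, and $d$ is 1-Lipschitz. By (17) and (18),

$$\|d(\tilde w)\|\le C\sqrt\theta\,\|w\|,\qquad\|\nabla\tilde w\|\le C\sqrt{\theta/\tau}\,\|w\| .$$

Let $t_0$ be a $\mu$-median of $\tilde w$, and let $\Phi(t)=\int_{t_0}^td(s)\,ds$. The set $\{d\le a\}$ has length at most $2ma$, so

$$|\Phi(t)|\ge\int_0^\infty\big(|t-t_0|-2ma\big)_+\,da=\frac{(t-t_0)^2}{4m}.$$

The function $\Phi(\tilde w)$ has median zero. The $L^1$ Poincaré inequality on the torus gives

$$\|\tilde w-t_0\|^2\le4m\int|\Phi(\tilde w)|\,\mu\le C\int d(\tilde w)\,|\nabla\tilde w|\,\mu\le\frac{C\theta}{\sqrt\tau}\|w\|^2 .$$

By (17) and $\tau\le1$, the same bound holds for $\|w-t_0\|^2$.

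Now change the measure to $\rho_\tau$, under which $w$ has mean one. Its variance $Z=\int(\hat\mu-\rho_\tau)^2/\rho_\tau$ satisfies $Z\le C\theta\tau^{-1/2}(1+Z)$. Since $Z/(1+Z)\ge\frac12\min\{1,Z\}$, this proves (12).

**Step 4: a model without reweighting.** Cut the torus into $m$ equal slabs. Let $\chi$ be the partition of unity obtained by interpolating their indicator functions linearly across layers of small width $\ell$. Take $u=\mathbf 1$, so that $w=1$. Put

$$\Sigma=\int\chi\chi^\top\rho_\tau,\qquad S=\operatorname{diag}(\Sigma\mathbf 1)^{-1}.$$

This is a normalized reversible deep MSM, with $S=O(1)$ and $I-S\Sigma=O(\ell)$. Moreover $\mathbb E[\chi(x)\chi(x)^\top]=\Sigma+O(\tau)$, and

$$\mathbb E|\chi(y)-\chi(x)|^2\le C\sum_i\langle\chi_i,(I-T)\chi_i\rangle_\mu\le C\tau\sum_i\|\nabla\chi_i\|^2\le C\tau/\ell .$$

So the symmetric part of $\mathbb E[\chi(x)\chi(y)^\top]$ is $\Sigma+O(\tau/\ell)$, and

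$$R=m-\operatorname{tr}\big((I-S\Sigma)^2\big)+O(\tau/\ell)\ge m-C(\ell^2+\tau/\ell).$$

The choice $\ell=\tau^{1/3}$ gives $R\ge m-C\tau^{2/3}$.

This model belongs to both classes. A model within $o(\sqrt\tau)$ of the best score therefore has $\theta=o(\sqrt\tau)$, and (12) gives $Z\to0$. Finally, $\|\hat\mu-\rho\|_{L^1}\le\sqrt Z+C\tau\to0$. ∎

### A.5 Proof of Theorem 5

The states are $x=(s_1,s_2,z)\in\{\pm1\}^2\times\{1,\dots,n\}$, with the uniform probability as reference measure. Let $\sigma:\{1,\dots,n\}\to\{\pm1\}$ have mean zero. Define

$$p(x,x')=1+\lambda s_1s_1'+\alpha\,s_2s_2'\,(1+b\sigma(z))(1+b'\sigma(z')),\qquad\rho(x)=1+a\sigma(z).$$

For $0\le\lambda,\alpha\le1/8$ and $|b|,|b'|\le1$, this is a positive doubly stochastic kernel, so $\mu=1$. It is reversible if $b=b'$. Apart from zeros, its eigenvalues are $1$, $\lambda$ and $\alpha(1+bb')$. Under $J$, the four signs have joint density

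$$1+\lambda s_1s_1'+\alpha(1+ab)\,s_2s_2' .\tag{19}$$

**The two families.** Each family consists of a null chain and one alternative for each $\sigma$, all with the same $\lambda<1/8$. The null chain has $a=b=b'=0$ and $\alpha=1/8$. Thus it has $\lambda_2=1/8$, with eigenfunction $s_2$.

For (a), take $\lambda=(1-\eta^2/8)/8$. The alternatives have $a=\eta$, $b=b'=\eta/2$ and $\alpha=1/(8+4\eta^2)$. Then

$$\alpha(1+b^2)=\frac18\cdot\frac{1+\eta^2/4}{1+\eta^2/2}\le\frac18\Big(1-\frac{2\eta^2}9\Big)<\lambda .$$

So $\lambda_2=\lambda=1/8-\eta^2/64$, with eigenfunction $s_1$. Averaging over the signs gives $H=(\int\sqrt\rho)^2$, and hence $D(1)=(1-\sqrt{1-\eta^2})/2\le\eta^2/2$.

For (b), take $\lambda=1/16$. The alternatives have $a=0$, $b=1$, $b'=-1$ and $\alpha=1/8$. Then $\alpha(1+bb')=0$, so $\lambda_2=1/16$, with eigenfunction $s_1$.

**The data cannot distinguish them.** Let $P_0$ be the law of the sample under the null chain. Let $P_1$ be its law under the alternative with uniformly random $\sigma$. In both families $\alpha(1+ab)=1/8$. By (19), the observed signs have the same law $\nu$ under $P_0$ and $P_1$.

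For each fixed chain, the $2N$ observed labels $z$ are independent, with point probabilities at most $2/n$. They are therefore all distinct except with probability at most $4N^2/n$.

Both $P_0$ and $P_1$ are invariant under permutations of the labels. On the event that the labels are distinct, each is thus dominated by the product of $\nu$ with the uniform law on tuples of distinct labels. So each is within total variation distance $4N^2/n$ of this product, and

$$\|P_0-P_1\|_{\rm TV}\le8N^2/n<1/3 .$$

An estimate cannot lie strictly within half the separation of both values of $\lambda_2$. Its two failure probabilities therefore sum to at least $2/3$. Since $P_1$ is a mixture of members of the family, some member has failure probability at least $1/3$. Half the separation is $\eta^2/128$ in (a) and $1/32$ in (b). ∎
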